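# Absolute Loss Bounds for Predicting a Signal from Its Own Past

Claude

*Autonomous unpublished manuscript*

## Abstract

Long's absolute loss bounds for linear functions were motivated by lossless compression, where each sample is predicted from earlier ones. The matching lower bounds, however, use arbitrary inputs. We ask how far the bounds can be improved when each of $m$ samples in $[-1,1]$ is predicted from the preceding $d$.

Against all linear filters, with no norm constraint, the minimax regret is $\Theta(\sqrt{dm})$ when $d$ is large and $d^{C}\le m\le\exp(\exp(\kappa\sqrt d))$, for absolute constants $C,\kappa>0$. The lower bound uses filters of norm polynomial in $d\ln m$, and this norm has to grow. Against filters of Euclidean norm at most $U\ge1$, the regret is only $O(\sqrt m\ln^{5/2}(2dU))$ once $\ln m\ge(dU)^3$, whereas Long's bound is $U\sqrt{dm}$. Our upper bounds place no limit on computation.

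## 1 Introduction

In on-line prediction of a signal, samples $y_1,\dots,y_m\in[-1,1]$ arrive one per trial. Before seeing $y_t$, the learner commits to a guess $\hat y_t$, which costs $|\hat y_t-y_t|$. A *filter* of order $d$ is a vector $c\in\mathbf R^d$. It guesses $c\cdot x_t$, where $x_t=(y_{t-1},\dots,y_{t-d})$. The *regret* is the learner's total cost minus that of the best filter in a given class. Let $R(U,d,m)$ be the least regret that can be guaranteed against the filters with $\|c\|_2\le U$.

Long [9] bounded the regret for arbitrary inputs $x_t$. For inputs in $[-1,1]^d$, his bound against $\|c\|_1\le1$ is $O(\sqrt{m\ln 2d})$, and his Euclidean bound gives

$$R(U,d,m)\le U\sqrt{dm}.\tag{1}$$

With arbitrary inputs and $U=1$, this order is optimal for all $m\ge d$, as one sees by repeating the rows of a Hadamard matrix with random labels. But Long's motivation was predictive coding with a Laplace model, and there the inputs are not arbitrary. Any randomness that an adversary puts into a label reappears in the next $d$ inputs.

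Our main lower bound is a signal that overcomes this obstacle. If $d$ is large, $d^C\le m\le\exp(\exp(\kappa\sqrt d))$ and $U\ge(d\ln m)^C$, then

$$R(U,d,m)\ge\kappa\sqrt{dm}.\tag{2}$$

The simplest construction, a sequence of independent signs, loses a factor of $\sqrt{\ln m}$ (Proposition 11). We also show that

$$R(\infty,d,m)=O(\sqrt{dm}+d^2\ln m).\tag{3}$$

So, in the range of (2), the factor $U$ can be deleted from (1), and no further improvement is possible beyond a constant factor.

One might expect $\sqrt{dm}$ to remain the right order when $d$ and $U$ are fixed and $m\to\infty$. It does not. For $U\ge1$ and $\ln m\ge(dU)^3$, we prove

$$R(U,d,m)=O\big(\sqrt m\,\ln^{5/2}(2dU)\big).\tag{4}$$

For the unit Euclidean ball, this gives

$$\kappa\ln^{1/2}(2d)\le\liminf_{m\to\infty}\frac{R(1,d,m)}{\sqrt m}\le\limsup_{m\to\infty}\frac{R(1,d,m)}{\sqrt m}\le C\ln^{5/2}(2d).\tag{5}$$

Together, the bounds exhibit a transition. If $U$ is a sufficiently large fixed power of $d$, then $R/\sqrt m$ has order $\sqrt d$ for $d^C\le m\le e^d$, and is polylogarithmic in $d$ once $m\ge\exp((dU)^3)$.

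The closest earlier work on signals that we know of is the following. Anava, Hazan, Mannor and Shamir [2] apply gradient descent to autoregressive prediction with convex losses, which for the absolute loss gives a bound of the form (1). Combining Long's algorithm with a cover and prediction with expert advice [6] gives $O(\sqrt{dm\ln 2U})$. Neither approach yields (3) or (4). Marsden and Hazan [10] use filters with very large coefficients, but for signals generated by linear dynamical systems.

The square loss behaves differently. Singer, Kozat and Feder [12] give upper and lower bounds of order $d\ln m$ for signals, so there the dependence on $d$ does not fade. With arbitrary inputs, Chen, Qian, Rakhlin and Zhivotovskiy [5] show that square loss regret against all of $\mathbf R^d$ can be linear in $m$ when $d\ge2$.

Unlike Long's algorithms, those behind (3) and (4) are inefficient, and they use the value of $y_t$ and not just the sign of the error. We treat consecutive past samples, not two-dimensional neighborhoods. We leave open the exact power of the logarithm in (5), and whether a similar drop occurs for $U=\infty$.

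## 2 Definitions

The symbols $C$ and $\kappa$ denote positive absolute constants, which may change between occurrences. Constants in $O(\cdot)$ are absolute. We write $a_+=\max\{a,0\}$.

A *signal* is a sequence $y_1,\dots,y_m\in[-1,1]$, with $y_t=0$ for $t\le0$. For $1\le U\le\infty$, let $\mathrm{FIL}(U,d)=\{c\in\mathbf R^d:\|c\|_2\le U\}$. Put $L_t(c)=\sum_{s\le t}|y_s-c\cdot x_s|$ and

$$R(U,d,m)=\inf_{\text{algorithms}}\ \sup_{\text{signals}}\Big(\sum_{t=1}^m|\hat y_t-y_t|-\inf_{c\in\mathrm{FIL}(U,d)}L_m(c)\Big).$$

Algorithms know $U$, $d$ and $m$. They are deterministic, which loses nothing because the loss is convex.

Throughout, $\sigma_1,\dots,\sigma_m$ are independent uniform signs, and $\sigma_t=0$ for $t\le0$. A sequence is *adapted* if its $t$th term is a function of $\sigma_1,\dots,\sigma_t$. It is *predictable* if that term is a function of $\sigma_1,\dots,\sigma_{t-1}$.

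For a power series $F(z)=\sum_{s\ge0}f_sz^s$, let $\|F\|_p$ be the $p$-norm of its coefficients. It acts on sequences by $(Fq)_t=\sum_sf_sq_{t-s}$. For a filter $c$, let $A_c(z)=1-\sum_{j=1}^dc_jz^j$, so that $(A_cy)_t=y_t-c\cdot x_t$.

## 3 Learning $\mathrm{FIL}(\infty,d)$

We begin with a form of the standard symmetrization for the absolute loss (compare [11]).

**Lemma 1** *With the supremum taken over adapted signals,*

$$R(U,d,m)=\sup\ \mathbf E\Big(\sum_{t=1}^m\sigma_ty_t-\inf_{c\in\mathrm{FIL}(U,d)}L_m(c)\Big).$$

**Proof:** The value of the game remaining after trial $t$ satisfies $V_m=-\inf_cL_m(c)$ and $V_{t-1}=\inf_{\hat y_t}\sup_{y_t}(|y_t-\hat y_t|+V_t)$. Put $V^\pm=\sup_{y_t}(\pm y_t+V_t)$. The inner supremum equals $\max\{V^+-\hat y_t,\,V^-+\hat y_t\}$. This is minimized at $\hat y_t=(V^+-V^-)/2\in[-1,1]$, so $V_{t-1}=(V^++V^-)/2$. Unwinding the recursion proves the lemma. □

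Our main lower bound is the following.

**Theorem 2** *There are $C,\kappa>0$ such that, if $d\ge C$, $d^C\le m\le\exp(\exp(\kappa\sqrt d))$ and $(d\ln m)^C\le U\le\infty$, then $R(U,d,m)\ge\kappa\sqrt{dm}$.*

The signal will be noise plus a tone. The noise is shaped to be almost absent from a band of frequencies of width about $1/k$. In that band we place about $d/k$ sharp notches of the comparison filter. The tone conducts a binary search, lasting about $k$ steps, for the position of each notch. Each step is decided by a weighted majority of fresh random signs, as in the lower bound of Ben-David, Pál and Shalev-Shwartz [4]. This makes about $d$ steps, each worth about $\sqrt{m/d}$.

Set

$$T=\lceil d\ln m\rceil,\qquad k=\lceil20\ln T\rceil,\qquad D=\lfloor d/2\rfloor.$$

By the choice of $C$ and $\kappa$, we may assume that $m\ge T^{11}$, and that $k$ and $d/k^2$ exceed any desired absolute constant.

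Filters of bounded 1-norm that are exponentially small on a band are the basis of Güntürk's one-bit quantizers [7]. We need one that also has a short approximate inverse.

**Lemma 3** *There are a real power series $G=\sum g_sz^s$ and real polynomials $B$ and $H$, with $G(0)=B(0)=1$, $H(0)=0$, $\deg B\le d/4$ and $\deg H\le3d/4$, such that:*

*(a) $\|G\|_1\le13$, $\sum_ss|g_s|\le9k$, and $|G(e^{i\omega})|\le e^{-k/2}$ for $|\omega|\le1/k$;*

*(b) $\|B\|_1\le e^{3k}$ and $\|BG-1\|_1\le e^{-k}$;*

*(c) $|H|\le1$ on the unit circle, $|H(e^{i\omega})-e^{iD\omega}|\le e^{-k}$ for $|\omega|\le1/(2k)$, and $\|GH\|_1\le de^{-k/2}$.*

**Proof:** Let

$$G_0(z)=(1-z)^2\exp\Big(1-\frac1{1-z}\Big),\qquad r=1-\frac1k,\qquad G(z)=G_0(rz).$$

In the open unit disk $\mathrm{Re}\frac1{1-z}>\frac12$, so $|G_0'(z)|\le|2z-3|\sqrt e<9$. By Parseval's identity, the Taylor coefficients $\gamma_s$ of $G_0$ satisfy $\sum s^2\gamma_s^2\le81$. Hence $\|G_0\|_1\le1+9\pi/\sqrt6\le13$ and $\sum s|g_s|\le9\sum r^s=9k$.

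If $z=re^{i\omega}$ and $|\omega|\le1/k$, then $\mathrm{Re}(1-z)\ge1/k$ and $|1-z|^2\le2/k^2$. Thus $\mathrm{Re}\frac1{1-z}\ge k/2$, which completes (a).

On the circle $|z|=1+1/(2k)$ we have $|rz|\le1-1/(2k)$, so $|1/G|\le4k^2e^{2k}$. By Cauchy's estimate, the $s$th coefficient of $1/G$ has absolute value at most $4k^2e^{2k}(1+1/(2k))^{-s}$. Let $B$ consist of the terms of $1/G$ of degree at most $d/4$. Then $\|B\|_1\le e^{3k}$, and the discarded terms have 1-norm at most $e^{3k-d/(16k)}\le e^{-k}/13$. This proves (b).

Take a Fejér mean, of degree a large constant times $k$, of the indicator of $|\omega|\le3/(4k)$. This is an even trigonometric polynomial $\phi_0$ with values in $[0,1]$. It is at least $3/4$ for $|\omega|\le1/(2k)$ and at most $1/4$ for $1/k\le|\omega|\le\pi$. Let $\phi(\omega)$ be the probability of a majority of heads among $8k+1$ independent coins of bias $\phi_0(\omega)$. By Hoeffding's inequality, $\phi$ is within $e^{-k}$ of 1 on the first set and of 0 on the second. Its degree is $O(k^2)\le d/4$.

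Define $H(e^{i\omega})=e^{iD\omega}\phi(\omega)$. Only the bound on $\|GH\|_1$ remains to be checked. We have $|GH|\le e^{-k/2}$ on the whole unit circle, so the terms of degree at most $2d$ have 1-norm at most $\sqrt{2d}\,e^{-k/2}$. The other terms have 1-norm at most $13r^d\|H\|_1\le13\sqrt d\,e^{-k}$. □

Let $\rho=1-1/T$ and $Q=1/(1-\rho H)$. The next lemma controls the noise.

**Lemma 4** *We have $\|Q\|_1\le T^3$ and $\|GQ\|_1\le14$. Also $(1-H)Q=1-HQ/T$, and $\|HQ/T\|_2^2\le1/T$.*

**Proof:** For $j\ge1$, the polynomial $H^j$ has at most $jd$ terms and 2-norm at most 1. So $\|Q\|_1\le1+\sum_j\rho^j\sqrt{jd}\le T^3$. The second bound follows from $GQ=G+\rho GHQ$ and Lemma 3. The identity is immediate.

On the unit circle,

$$\mathrm{Re}(2Q-1)=(1-\rho^2|H|^2)|Q|^2\ge|Q|^2/T.$$

The left side has mean $2Q(0)-1=1$. Hence $\|HQ\|_2^2\le\|Q\|_2^2\le T$. □

Now we define the tone. Put

$$n=\Big\lfloor\frac D{8\pi k}\Big\rfloor,\quad\ell=\lfloor\log_2T\rfloor,\quad M=\Big\lfloor\frac m{n\ell}\Big\rfloor,\quad\omega_j=\frac{2\pi j}D,\quad\Delta_l=2^{-l}T^{-5}.$$

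Then $\kappa d\le n\ell\le d$, $M\ge T^{10}$, and $\Delta_l\ge T^{-6}$ for $l\le\ell$.

Divide the first $n\ell M$ trials into *phases* of $M$ trials, indexed in lexicographic order by $(j,l)$ with $1\le j\le n$ and $1\le l\le\ell$. Fix an envelope $\chi_t\in[0,1]$ with $|\chi_t-\chi_{t-1}|\le T^{-9}$. We require it to vanish outside the phases and at both ends of each phase, and to equal 1 on an interval covering at least half of each phase.

Each phase produces a sign $\xi_{j,l}$. In phase $(j,l)$, set

$$\alpha=\sum_{l'<l}\xi_{j,l'}\Delta_{l'},\qquad\omega=\omega_j+\frac\alpha D,\qquad p_t=\frac{\chi_t\cos\omega t}{8\Delta_l},\qquad Z_{j,l}=\sum_{t\text{ in the phase}}\sigma_t\chi_t\sin\omega t.$$

Let $\xi_{j,l}=-\mathrm{sign}(Z_{j,l})$. If $Z_{j,l}=0$, let $\xi_{j,l}$ be the first $\sigma_t$ of the phase. Given the earlier phases, $\xi_{j,l}$ is an odd function of the signs in its own phase, so it has conditional mean zero. Outside the phases, put $p_t=0$. The sequence $p$ is predictable.

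Finally, let $\theta_j=\sum_l\xi_{j,l}\Delta_l$. In phase $(j,l)$ we have

$$|\alpha|,|\theta_j|\le T^{-5},\qquad|\theta_j-\alpha|\le2\Delta_l,\qquad1/D\le\omega\le1/(2k).\tag{6}$$

**Lemma 5** *If $F$ is a real power series with $\sum_ss|f_s|<\infty$, and $t$ is in phase $(j,l)$, then*

$$\Big|(Fp)_t-\frac{\chi_t}{8\Delta_l}\mathrm{Re}\big(F(e^{i\omega})e^{-i\omega t}\big)\Big|\le T^{-3}\sum_ss|f_s|.$$

*After the last phase, the same bound holds for $|(Fp)_t|$.*

**Proof:** It suffices to show that $p_{t-s}$ is within $sT^{-3}$ of $\chi_t\cos(\omega(t-s))/(8\Delta_l)$. If $t-s$ is in the same phase as $t$, this follows from $|\chi_t-\chi_{t-s}|\le sT^{-9}$ and $\Delta_l\ge T^{-6}$. Otherwise $\chi$ vanishes somewhere between the two trials, so both $\chi_t$ and $\chi_{t-s}$ are at most $sT^{-9}$. The second argument also applies after the last phase. □

**Proof (of Theorem 2):** Define

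$$q=Q\sigma+p,\qquad y=Gq/15.$$

Lemmas 3 and 5 give $|(Gp)_t|\le T^6e^{-k/2}+9kT^{-3}\le1$. With Lemma 4, this shows that $y$ is an adapted signal. Since $15y_t-\sigma_t$ is predictable, $\mathbf E\,\sigma_ty_t=1/15$.

For $j\le n$, let $\Psi_j(z)=\frac2D\sum_{s=1}^D\sin(\omega_js)z^s$. Then $\|\Psi_j\|_1\le2$. For $j'\le n$, the value $\Psi_j(e^{i\omega_{j'}})$ is $i$ if $j'=j$, and 0 otherwise. Changing the frequency by $\alpha/D$ changes this value by at most $2T^{-5}$.

Our comparison filter $c$, which depends on all the signs, is defined by

$$A_c=BP,\qquad P=1-H+\sum_j\theta_j\Psi_j.$$

The product $BP$ has degree at most $d$ and constant term 1. Also $\|P\|_1\le2\sqrt d$, so $\|c\|_2\le2\sqrt d\,e^{3k}\le U$.

Let $u=BGq$. Then $15(y_t-c\cdot x_t)=(Pu)_t=\sigma_t+\mu_t$, where

$$\mu_t=b_t+\sum_j\theta_j(\Psi_ju)_t,\qquad b_t=((1-H)u)_t-\sigma_t.\tag{7}$$

The sequences $b$ and $\Psi_ju$ are predictable.

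We first show that $|\mu_t|$ rarely exceeds 1. By Lemma 3(b), $u=Q\sigma+p+\zeta$ with $|\zeta_t|\le T^{-10}$. By Lemma 4,

$$\mu_t=-(HQ\sigma)_t/T+\sum_j\theta_j(\Psi_jQ\sigma)_t+(P\zeta)_t+(Pp)_t.$$

The second and third terms are $O(1/T)$. In phase $(j,l)$ we have $e^{iD\omega}=e^{i\alpha}$, so

$$P(e^{i\omega})=1-e^{i\alpha}+i\theta_j+O(e^{-k}+nT^{-10})=i(\theta_j-\alpha)+O(T^{-9}).$$

Lemma 5 and (6) now give $|(Pp)_t|\le1/4+O(1/T)$ for every $t$. Thus $|\mu_t|\le|(HQ\sigma)_t|/T+1/2$. By Lemma 4 and Hoeffding's inequality,

$$\mathbf E(|\mu_t|-1)_+\le\int_{1/2}^\infty2e^{-Ts^2/2}\,ds\le1/m.$$

We have $|\sigma_t+\mu_t|\le1+\sigma_t\mu_t+2(|\mu_t|-1)_+$. Combining this with Lemma 1 and (7) gives

$$15R(U,d,m)\ge-2-\sum_{j,l}\mathbf E\Big(\xi_{j,l}\sum_t\sigma_t\Delta_l(\Psi_ju)_t\Big).\tag{8}$$

Fix $(j,l)$. Trials before this phase contribute nothing to the expectation, because $\xi_{j,l}$ has conditional mean zero. Trials after it contribute nothing, because $\sigma_t$ has conditional mean zero. Within the phase, Lemma 5 gives

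$$\Delta_l(\Psi_ju)_t=\tfrac18\chi_t\sin\omega t+\eta_t,$$

where $\eta_t$ is predictable and $O(T^{-2})$. So this phase adds at least $\mathbf E|Z_{j,l}|/8-O(\sqrt M/T^2)$ to the right side of (8).

By (6), the sum of $\chi_t^2\sin^2\omega t$ over the phase is at least $M/4-D\ge M/8$. Khintchine's inequality then gives $\mathbf E|Z_{j,l}|\ge\sqrt M/4$. Therefore

$$15R(U,d,m)\ge n\ell\sqrt M/40-2\ge\kappa\sqrt{dm}.\qquad\square$$

Next we show that Theorem 2 is tight, however large $U$ is.

**Theorem 6** *For all $d\ge1$ and $m\ge2$, $R(\infty,d,m)\le C(\sqrt{dm}+d^2\ln m)$.*

We use three known results.

- **Long [9, Lemma 7 and Theorem 6], rescaled.** Start from any $w$, predict $w\cdot x_t$, and then add $\mathrm{sign}(y_t-w\cdot x_t)\,rx_t/\sqrt{dm}$ to $w$. Over at most $m$ trials, the regret is at most $r\sqrt{dm}$ against every filter within distance $r$ of the starting point.
- **Freund and Schapire [6].** Suppose we are given $N$ experts predicting in $[-1,1]$ and an upper bound $L$ on the loss of the best one. Then some algorithm has regret $O(\sqrt{L\ln N}+\ln N)$ against the best one.
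- **Ball [3].** Among $d$-dimensional subspaces of $L^1$, the space $\ell_1^d$ has the largest volume ratio. In particular, the unit ball $K$ of any such subspace contains a centered ellipsoid of volume at least $e^{-d}\,\mathrm{vol}(K)$.

We clip the predictions of all experts to $[-1,1]$, which cannot increase their losses.

Let $\Lambda_t=\min_{c\in\mathbf R^d}L_t(c)$. This is nondecreasing in $t$ and at most $m$. The next lemma is modeled on the classical expression of a Toeplitz determinant as a product of prediction errors.

**Lemma 7** *Suppose $a+d\le m$ and $\Lambda_a\ge L>0$. Then $K=\{c:\sum_{t\le a+d}|c\cdot x_t|\le2m\}$ can be covered by at most $(5m/L)^{2d}$ Euclidean balls of radius $r=\sqrt{L/m}$.*

**Proof:** Suppose the first nonzero coordinate of $c\in K$ is $c_j$. Then $c\cdot x_{t+j}=c_j(y_t-c'\cdot x_t)$ for a filter $c'$ that does not depend on $t$. Summing absolute values over $t\le a$ gives $|c_j|\le2m/L$. In particular $K$ contains no line, so it is the unit ball of a $d$-dimensional subspace of $L^1$.

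Let $\Omega$ be the volume of the Euclidean unit ball. A centered ellipsoid in $K$ is the image of that ball under a lower triangular matrix. The columns of this matrix lie in $K$, so its diagonal entries are at most $2m/L$ in absolute value. Ball's theorem gives $\mathrm{vol}(K)\le(2em/L)^d\,\Omega$.

The ellipsoid

$$\mathcal E=\Big\{c:\|c\|_2^2+\frac1m\sum_{t\le a+d}(c\cdot x_t)^2\le1\Big\}$$

lies in both $K$ and the unit ball. Its quadratic form has trace at most $2d$, so $\mathrm{vol}(\mathcal E)\ge2^{-d/2}\Omega$. By the usual packing argument, $K$ is covered by at most $(3/r)^d\,\mathrm{vol}(K)/\mathrm{vol}(\mathcal E)\le(5m/L)^{2d}$ translates of $r\mathcal E$. □

**Proof (of Theorem 6):** Predicting 0 has regret at most $m$, so assume $m\ge d$. Let $c^*$ minimize $L_m$. The *initial epoch* consists of the trials with $\Lambda_{t-1}<d$. For $L=d,2d,4d,\dots$ up to $m$, *epoch $L$* consists of those with $L\le\Lambda_{t-1}<2L$. Each epoch is an interval, and the learner knows which one it is in.

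Suppose epoch $L$ consists of trials $a+1,\dots,b$. Predict 0 on the first $d$ of them. If trials remain, start a copy of Long's algorithm at each center given by Lemma 7, and combine the copies as experts.

Every $c$ with $L_{a+d}(c)\le m$ lies in $K$. This includes a minimizer of $L_{b-1}$, so some expert has loss at most $2L+\sqrt{dL}+2\le5L$. It also includes $c^*$, so some expert has regret at most $\sqrt{dL}$ against $c^*$. The learner's regret against $c^*$ in this epoch is therefore

$$O\big(\sqrt{dL\ln(5m/L)}+d\ln(5m/L)\big).$$

The sum over $L$ is $O(\sqrt{dm}+d\ln^2(5m/d))=O(\sqrt{dm})$.

Suppose the initial epoch ends at trial $b$. Take $c$ with $L_{b-1}(c)<d$, and write $A_c=\sum_sa_sz^s$. Let $j$ maximize $|a_j|(2m)^{-j}$. Then $|a_j|\ge1$, and $|a_s/a_j|\le(2m)^{s-j}$ for all $s$. Define $c'$ by $A_{c'}=\sum_{s\ge j}(a_s/a_j)z^{s-j}$. Then $\|c'\|_\infty\le(2m)^d$, and

$$|(A_{c'}y)_t|\le|(A_cy)_{t+j}|+1/m\qquad\text{for }t+j\le b-1.$$

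So the clipped predictions of $c'$ have loss $O(d)$ in this epoch.

Use as experts a grid of spacing $1/(dm)$ in the cube $\|c\|_\infty\le(2m)^d$. There are $\exp(O(d^2\ln m))$ of them, and one has loss $O(d)$. The learner's whole loss in the initial epoch is then $O(d^2\ln m)$. □

## 4 Learning $\mathrm{FIL}(U,d)$

In this section $U$ is finite. We show that no signal can do what the signal of Theorem 2 does once $m$ is large compared with $d$ and $U$.

**Theorem 8** *If $U\ge1$ and $\ln m\ge(dU)^3$, then $R(U,d,m)\le C\sqrt m\,\ln^{5/2}(2dU)$.*

A filter stays competitive only if its prediction almost always lies between the two values that an adapted signal can take next. By biasing the signs, one can therefore make the mean of the signal follow any sequence of competitive filters. It is well known that switching among stable recurrences can cause exponential growth [8]. We show that every sufficiently rich set of filters allows such growth, which a bounded signal cannot sustain.

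Set $N=\lceil1000(dU)^2\rceil$. Call $W\subseteq\mathrm{FIL}(U,d)$ *explosive* if $|W|\le2N$ and there are filters $c^{(t)}$ in the convex hull of $W$ and a nonzero real sequence $(Y_t)_{t\in\mathbf Z}$ such that, for all $t$,

$$Y_t=c^{(t)}\cdot(Y_{t-1},\dots,Y_{t-d})\qquad\text{and}\qquad Y_{t+N}=2Y_t.\tag{9}$$

Call $c$ and $c'$ *$\epsilon$-close* if $|A_c-A_{c'}|\le\epsilon(1+\min\{|A_c|,|A_{c'}|\})$ everywhere on the unit circle.

The counting step of the next proof follows Alon, Ben-David, Cesa-Bianchi and Haussler [1].

**Lemma 9** *Suppose a nonempty finite set $K\subseteq\mathrm{FIL}(U,d)$ has no explosive subset, and $1/(2U\sqrt d)\le\epsilon\le1$. Then there is $K'\subseteq K$ with $\ln|K'|\le C\epsilon^{-2}\ln^3N$ such that every element of $K$ is $\epsilon$-close to an element of $K'$.*

**Proof:** Let $K'$ be a maximal subset of $K$ in which no two elements are $\epsilon$-close. We must bound its size.

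Put $z_l=2^{-1/N}e^{2\pi il/N}$ for $1\le l\le N$. Each point of the unit circle is within $4/N$ of some $z_l$, and moving to that point changes $A_c$ by at most $4d^{3/2}U/N\le\epsilon/100$. Let $f_c(l)$ be $A_c(z_l)$ rounded to the square lattice of spacing $\epsilon/100$. There are at most $N^2$ possible values.

A *test* is a triple $(l,p,q)$, where $p$ and $q$ are possible values with

$$|p-q|\ge\epsilon/2\qquad\text{and}\qquad|p+q|\le4|p-q|/\epsilon.$$

There are at most $N^5$ tests. For distinct $c,c'\in K'$, at some point of the circle we have $|A_c-A_{c'}|>\epsilon$ and $|A_c|+|A_{c'}|\le3|A_c-A_{c'}|/\epsilon-2$. Hence $(l,f_c(l),f_{c'}(l))$ is a test for some $l$.

Say that $F\subseteq K'$ *shatters* a set of tests $(l_j,p_j,q_j)$ if every way of choosing $p_j$ or $q_j$ for each $j$ is realized as $(f_c(l_j))_j$ by some $c\in F$. We claim that if $|F|\ge(4N^5)^h$, then $F$ shatters at least $2^h$ sets.

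For $h=0$, it shatters the empty set. For $h\ge1$, form $\lfloor|F|/2\rfloor$ disjoint pairs from $F$. At least $(4N^5)^{h-1}$ of them yield the same test $(l,p,q)$. By induction, the subsets on which $f_c(l)=p$ and $f_c(l)=q$ each shatter at least $2^{h-1}$ sets, none involving $l$. All these sets are shattered by $F$. A set shattered by both subsets is also shattered by $F$ after $(l,p,q)$ is added. This proves the claim.

If $K'$ shatters no set of $n$ tests, it shatters at most $(N^5+1)^n$ sets, and so $\ln|K'|=O(n\ln^2N)$. It remains to rule out a shattered set of $n=\lceil C\epsilon^{-2}\ln N\rceil$ tests.

Suppose there is one. Draw $\gamma_1,\dots,\gamma_n$ independently and uniformly from the unit circle, and set

$$Y_t=\mathrm{Re}\sum_j\frac{\gamma_jz_{l_j}^{-t}}{p_j-q_j},\qquad\beta_j=\frac{p_j+q_j}{2(p_j-q_j)}.$$

Then $Y_{t+N}=2Y_t$ and $|\beta_j|\le2/\epsilon$. For fixed $t$, the numbers $\zeta_j=2^{-t/N}\gamma_jz_{l_j}^{-t}$ are independent and uniform on the circle. For any signs $s_1,\dots,s_n$, shattering provides $c\in K$ such that $2^{-t/N}(A_cY)_t$ is within $n/50$ of

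$$\sum_j\mathrm{Re}(\beta_j\zeta_j)+\frac12\sum_js_j\,\mathrm{Re}\,\zeta_j.$$

Since $\mathbf E|\mathrm{Re}\,\zeta_j|=2/\pi$, Hoeffding's inequality shows that

$$\Big|\sum_j\mathrm{Re}(\beta_j\zeta_j)\Big|\le n/8\qquad\text{and}\qquad\sum_j|\mathrm{Re}\,\zeta_j|\ge n/2$$

except with probability less than $1/N$. Fix the $\gamma_j$ so that both inequalities hold for all $t=1,\dots,N$.

For each such $t$, one element of $K$ makes $(A_cY)_t$ positive and another makes it negative. So $Y\ne0$, and a convex combination $c^{(t)}$ of the two makes it zero. Extending $c^{(t)}$ periodically gives (9). Thus $K$ has an explosive subset, a contradiction. □

For the next lemma and the proof of Theorem 8, fix an adapted signal. Write $y_t=a_t+\sigma_tv_t$, where $a$ and $v$ are predictable. Define the *penalty*

$$\mathrm{pen}_t(c)=\big(\sigma_t(c\cdot x_t-y_t)\big)_+ .$$

**Lemma 10** *Let $W$ be explosive, $0<\delta\le1$ and $J=N\lceil\log_2(3N/\delta)\rceil$. Suppose $t+J\le m$, and fix values of $\sigma_1,\dots,\sigma_{t-1}$ for which $v_t\ge\delta$. Then, for some values of $\sigma_t,\dots,\sigma_{t+J}$, there are $c\in W$ and $s\in(t,t+J]$ with $\mathrm{pen}_s(c)\ge N^{-2J}$.*

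**Proof:** Let $\Gamma(s,r)$ be the response at time $s$ of the recurrence in (9) to a unit impulse at time $r$. Since $\|c^{(s)}\|_1\le U\sqrt d$, we have $|\Gamma(s,r)|\le N^{s-r}$ for $s\ge r$.

The values $Y_{1-d},\dots,Y_0$ are not all zero, since otherwise (9) would force $Y=0$. Scale $Y$ so that the largest of their absolute values is 1. The sequence equal to $Y_s$ for $s>0$ and to 0 otherwise obeys the recurrence, apart from forcing terms at times $1,\dots,d$. These have total size at most $d^{3/2}U\le N$. For some $s^*\in(J-d,J]$ we have $|Y_{s^*}|=2^{J/N}\ge3N/\delta$. By superposition, $|\Gamma(s^*,r)|\ge3/\delta$ for some $r\in[1,d]$. Shift the time index of the $c^{(s)}$ so that $r=t$. Then $t<s^*\le t+J$.

Suppose the conclusion fails. The penalty is convex in $c$, so on every continuation of the signs,

$$|c^{(s)}\cdot x_s-a_s|\le v_s+N^{-2J}\qquad(t<s\le t+J).$$

We can therefore bias each $\sigma_s$, depending on the past, so that the conditional mean of $y_s$ is within $N^{-2J}$ of $c^{(s)}\cdot x_s$.

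Do this once starting from $\sigma_t=1$ and once starting from $\sigma_t=-1$. Let $w_s$ be half the difference between the two means of $y_s$. Then $|w_s|\le1$, $w_s=0$ for $s<t$, and $w_t=v_t\ge\delta$. After time $t$, the sequence $w$ obeys the recurrence with forcing terms of size at most $N^{-2J}$. Thus $|w_{s^*}|\ge3-JN^{-J}>1$, a contradiction. □

We also use a standard maximal inequality. Given $n$ predictable sequences $b$ and a number $V$,

$$\mathbf E\max\Big\{\Big|\sum_t\sigma_tb_t\Big|:\sum_tb_t^2\le V\Big\}\le\sqrt{2V\ln2n},\tag{10}$$

where an empty maximum is 0. To see this, stop each sum just before $\sum b_t^2$ exceeds $V$, and apply the exponential moment method.

**Proof (of Theorem 8):** Since $R\le m$, we may assume that $m$ exceeds a large absolute constant. Take $\delta=1/\ln m$, and $J$ as in Lemma 10. The hypothesis gives $N=O((\ln m)^{2/3})$, so $N^J=m^{o(1)}$. Here and below, $o(1)$ is uniform in $d$ and $U$.

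Let $\mathcal C\subseteq\mathrm{FIL}(U,d)$ be a $1/m$-net in the 1-norm, with $\ln|\mathcal C|=O(d\ln m)$. Restricting the filters to $\mathcal C$ changes the best loss by at most 1. By Lemma 1, it suffices to bound $\mathbf E\max_{c\in\mathcal C}\sum_tg_t(c)$, where

$$g_t(c)=v_t-|y_t-c\cdot x_t|=\sigma_t(c\cdot x_t-a_t)-2\,\mathrm{pen}_t(c).\tag{11}$$

Whenever a trial $t$ outside all earlier blocks has $v_t\ge\delta$, start a *block* $t,\dots,t+J$. Let $\tau$ be the last trial of block number $\lceil m^{0.9}\rceil$, or $m$ if that block is not completed. This is a stopping time.

*Trials up to $\tau$.* Let $b_t(c)$ be $c\cdot x_t-a_t$ clipped to $[-(v_t)_+,(v_t)_+]$. The two expressions in (11) show that $g_t(c)\le\sigma_tb_t(c)$. Also

$$\sum_{t\le\tau}b_t(c)^2\le m\delta^2+(J+1)\lceil m^{0.9}\rceil=O(m/\ln^2m).$$

Since $d\le\ln m$, inequality (10) gives $\mathbf E\max_c|\sum_{t\le\tau}\sigma_tb_t(c)|=O(\sqrt m)$.

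*Competitive filters.* Let $K_t=\{c\in\mathcal C:\sum_{s\le t}\mathrm{pen}_s(c)\le m^{0.6}\}$. With probability at least $1-1/m$, the following all hold.

1. Every $c\in\mathcal C\setminus K_m$ has $\sum_tg_t(c)\le0$.
2. Every $c\in K_m$ has $|c\cdot x_t|\le2$ on all but at most $m^{0.9}$ trials.
3. If $\tau<m$, then $K_\tau$ has no explosive subset.

The first statement follows from (11), Azuma's inequality and a union bound, since $|c\cdot x_t-a_t|\le N$. For the second, a trial with $|c\cdot x_t|>2$ has $\mathrm{pen}_t(c)\ge1$ with conditional probability at least $1/2$. Apply a Chernoff bound to the first $\lceil m^{0.9}\rceil$ such trials, and take a union bound over $\mathcal C$.

For the third, fix an explosive $W\subseteq\mathcal C$. Call a block successful if it gives some member of $W$ a penalty of at least $N^{-2J}$, and count missing or incomplete blocks as successful. By Lemma 10, each block succeeds with conditional probability at least $2^{-J-1}$. So, except with probability $\exp(-m^{0.9-o(1)})$, at least $m^{0.9-o(1)}$ of the first $\lceil m^{0.9}\rceil$ blocks succeed. If $\tau<m$, all these blocks were completed, and some member of $W$ has total penalty at least $m^{0.9-o(1)}>m^{0.6}$ by trial $\tau$. There are at most $(|\mathcal C|+1)^{2N}=\exp(m^{o(1)})$ choices of $W$, so a union bound applies.

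Since $\sum_tg_t(c)\le m$, the event that one of the three statements fails contributes at most 1 to the expectation.

*Trials after $\tau$.* It remains to bound the positive part of

$$\max_{c\in K_m}\sum_{t>\tau}\sigma_t(c\cdot x_t-a_t)$$

on the event that the three statements hold. Condition on $\sigma_1,\dots,\sigma_\tau$. We may assume that $\tau<m$, and that $K_\tau$ is nonempty and has no explosive subset.

Let $I=\lceil\log_2(U\sqrt d)\rceil$, and apply Lemma 9 to $K_\tau$ with $\epsilon=2^{-j}$ for $j=0,\dots,I$. For $c\in K_m\subseteq K_\tau$, let $c^{[j]}$ be a $2^{-j}$-close element of the $j$th resulting set. Put $c^{[-1]}=0$ and $h_j=c^{[j]}-c^{[j-1]}$. On the unit circle,

$$|A_{c^{[j]}}-A_{c^{[j-1]}}|\le3\cdot2^{-j}(1+|A_c|).$$

Let $F(z)=\sum_{t=1}^my_tz^t$. All coefficients of $A_cF$ are at most $N$ in absolute value. By statement 2, all but $m^{0.9}+d$ of them are at most 3. Parseval's identity therefore gives

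$$\sum_t(h_j\cdot x_t)^2\le18\cdot4^{-j}\big(\|F\|_2^2+\|A_cF\|_2^2\big)=O(4^{-j}m).$$

The vector $h_j$ ranges over a set of size $\exp(O(4^j\ln^3N))$ that is determined at trial $\tau$. By (10), each of the $I+1=O(\ln N)$ levels contributes $O(\sqrt{m\ln^3N})$.

Parseval's identity also gives $\|c-c^{[I]}\|_2\le2^{-I}(2+U)\le3/\sqrt d$. Since $\mathbf E\|\sum_{t>\tau}\sigma_tx_t\|_2\le\sqrt{dm}$, this remainder contributes at most $3\sqrt m$. Finally, $\mathbf E|\sum_{t>\tau}\sigma_ta_t|\le\sqrt m$. The total is $O(\sqrt m\ln^{5/2}N)$, and $\ln N=O(\ln2dU)$. □

We end with two lower bounds for $U=1$. The first completes (5). The second shows that a bound polylogarithmic in $d$ cannot hold until $\ln m$ is nearly linear in $d$.

**Proposition 11** *For every $d$, $\liminf_{m\to\infty}R(1,d,m)/\sqrt m\ge\kappa\sqrt{\ln2d}$. If $m\ge Cd^3$, then $R(1,d,m)\ge\kappa\sqrt{dm/\ln m}$.*

**Proof:** Take $y_t=\sigma_t$, and let $S=\sum_t\sigma_tx_t$. By Lemma 1, any choice of $c\in\mathrm{FIL}(1,d)$ depending on the signs gives

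$$R(1,d,m)\ge\mathbf E\,c\cdot S-2\sum_t\mathbf E(|c\cdot x_t|-1)_+.\tag{12}$$

Signed coordinate vectors give $R\ge\mathbf E\|S\|_\infty$. By the central limit theorem for $d$-dependent sequences, $S/\sqrt m$ converges in distribution to a standard Gaussian vector. Fatou's lemma proves the first claim.

For the second, let $\alpha=1/(4\sqrt{\ln m})$, and let $c_j$ be $\alpha/\sqrt d$ times the result of clipping $S_j/\sqrt m$ to $[-1,1]$. Each $S_j$ is a sum of $m-j$ independent signs, so $\mathbf E\,c\cdot S\ge\kappa\alpha\sqrt{dm}$.

Fix $t$, and compute $c'$ in the same way after replacing $\sigma_{t-d},\dots,\sigma_{t-1}$ by 0. Each $S_j$ changes by at most $2d$, so $|(c-c')\cdot x_t|\le2\alpha d^{3/2}/\sqrt m\le1/2$. The vector $c'$ is independent of $x_t$ and has norm at most $\alpha$. Hoeffding's inequality gives $\mathbf E(|c'\cdot x_t|-1/2)_+\le m^{-2}$. The subtracted term in (12) is thus at most $2/m$. □
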